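\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\usepackage[a4paper,left=3.2cm,right=3.2cm,top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}(\Omega)}
\newcommand{\Ms}{\mathcal{M}_0^s(\Omega)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}_\infty}
\newcommand{\Cinf}{C_c^{\infty}(\Omega)}
\newcommand{\io}{\int_{\Omega}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\gto}[1]{\xrightarrow{\gamma_{#1}}}
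\numberwithin{equation}{section}

\begin{document}

\title{Capacitary measures across fractional orders: Explicit limits for all but countably many orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bfseries Abstract.}
Relaxed Dirichlet problems of a fixed order are compact with respect to $\gamma$-convergence. In general, the limit is only given implicitly, depends on the operator and is attained only weakly. We show that these difficulties are confined to countably many orders. Every sequence of $\sigma$-finite measures or of holes in a bounded Lipschitz domain has a subsequence that determines measures $\mu^c$, $c>0$, through a growth condition on cubes. For each $q\in(1,\infty)$ and all but countably many $s\in(0,1]$, the limit in $W_0^{s,q}(\Omega)$ exists in the sense of Mosco and is given by $\mu^{sq}$. For perforated domains, no strange term occurs at these orders, and the limit problems are described by the sublevel sets of one function defined by Hausdorff contents. For $q=2$ and $d\ge2$ we determine all families of capacitary measures that are $\gamma$-limits of one sequence for all orders at once. In this case, every countable set of orders can carry strange terms.
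\bigskip

{\bfseries Keywords.} Fractional Sobolev spaces, capacitary measures, $\gamma$-convergence, Mosco convergence, perforated domains, Hausdorff content
\bigskip

{\bfseries MSC (2020) classification.} 49J45, 31A15, 35B27, 28A78
\bigskip

\section*{Introduction}
This paper asks how the limit of a sequence of relaxed Dirichlet problems depends on the order of the underlying Sobolev space. For measures $\mu_k$ on $\Omega$ and $s\in(0,1]$, let $w_k\in H_0^s(\Omega)\cap L^2_{\mu_k}(\Omega)$ solve
\[
(w_k,v)_{H^s(\Omega)}+\io w_kv\dd\mu_k=\io fv\dd x\qquad\forall v\in H_0^s(\Omega)\cap L^2_{\mu_k}(\Omega).
\]
If $\mu_k$ is infinite on a closed set $K_k$ and zero elsewhere, this is the Dirichlet problem with holes $K_k$. One says that $(\mu_k)$ $\gamma$-converges to $\nu$ if, for every $f$, the solutions converge weakly to the solution for $\nu$.

Every sequence of capacitary measures has a $\gamma$-convergent subsequence. This is classical for $s=1$ \cite{DMM,DMG} and was proved for $s<1$ by Lentz \cite{Lentz}. Compactness leaves three difficulties. The limit is only described through limits of auxiliary solutions or of capacities \cite{BDM}. It can change when the inner product is replaced by an equivalent one. Finally, the solutions need not converge strongly. Behind this is the \emph{strange term} of Cioranescu and Murat \cite{CM}: a sequence of holes can converge to a finite, non-zero potential. Fractional examples are given in \cite{CafM,Foc}. Strange terms can be excluded by assumptions on the holes, such as connectedness or uniform capacity density \cite{Sv,BZ,BT}.

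We show that no geometric assumption is needed if countably many orders are left out. For $c>0$, consider all measures $m_k\le\mu_k$ that satisfy
\[
m_k(Q)\le M\,\ell(Q)^{d-c}\qquad\text{for all dyadic cubes $Q$ of side length $\ell(Q)\le1$},
\]
with $M$ independent of $k$. Let $\mu^c$ be the supremum of their limits, and let $\mu^{c-}=\sup_{c'<c}\mu^{c'}$. This definition involves neither an operator nor a capacity. Assume that each $\mu_k$ is the sum of a $\sigma$-finite measure and the infinite measure on a Borel set. Along one subsequence, we prove the following.
\begin{itemize}
\item For all $s\in(0,1]$ and $q\in(1,\infty)$, the limit of the terms $\io|w|^q\dd\mu_k$ on $W^{s,q}_0(\Omega)$ lies between the terms given by $\mu^{sq-}$ and $\mu^{sq}$ (Theorem \ref{tm:bounds}).
\item For each $q$, the two bounds agree for all but countably many $s$. For $s=1$ they agree for all but countably many $q$. When they agree, the convergence holds in the sense of Mosco \cite{Mosco}, so it does not depend on the choice of the norm (Theorem \ref{tm:countable}).
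\item For holes $K_k$ there is one Borel function $\sigma$, defined by Hausdorff contents, such that at all these orders the limit is the Dirichlet condition on $\{\sigma<sq\}$. At the remaining orders, the limit lies between the Dirichlet conditions on $\{\sigma<sq\}$ and $\{\sigma\le sq\}$ (Theorem \ref{tm:holes}).
\end{itemize}
For $q=2$ and $d\ge2$ we also prove the converse. A family $(\nu_s)_{s\in(0,1]}$ of capacitary measures is the $\gamma$-limit of one sequence of holes for all $s$ if and only if it obeys these two bounds for some Borel function $\sigma$ (Theorem \ref{tm:classHoles}). It is the limit of one sequence of potentials if and only if it increases with $s$ (Theorem \ref{tm:classPot}). In particular, every countable set is the set of orders with a strange term for some sequence of holes.

The exceptional orders depend on the sequence. If a sequence is itself produced by a problem of order $s$, as in the optimality system of \cite{Lentz}, then this $s$ may be exceptional, and we only obtain the two bounds.

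We are not aware of earlier results that treat arbitrary sequences for all orders at once. The closest work concerns the exponent $q$. For a fixed domain, the possible discontinuity of $W_0^{1,q}(\Omega)$ in $q$ was studied in \cite{Lind,HK}. For varying domains, solutions in $W_0^{1,q}(\Omega)$ are known to converge strongly for smaller exponents \cite{DMMu}. Discarding exceptional values of a monotone parameter is in the spirit of Struwe's monotonicity argument \cite{Struwe}. The measures $\mu^c$ are a counterpart, for sequences, of the dimension distribution of a single measure \cite{Cutler}, and limits of Hausdorff contents appear in Falconer's work on large intersections \cite{Falconer}.

Section \ref{sec:spaces} recalls facts on fractional Sobolev spaces and capacities. The measures $\mu^c$ are constructed in Section \ref{sec:codim} and used in Section \ref{sec:limit} to identify the limits. Section \ref{sec:class} contains the classification. Two applications to minimization problems follow in Section \ref{sec:appl}.

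\subsection*{Notation}
The set $\Omega\subset\R^d$ is a bounded Lipschitz domain. Measures are non-negative Borel measures on $\Omega$, extended by zero. Convergence of finite measures means vague convergence, i.e.\ convergence against all functions in $C_c(\Omega)$. We write $m\vee m'$ for the smallest measure above $m$ and $m'$. Dyadic cubes are half-open and have side length $\ell(Q)\le1$, and $u_Q$ is the mean of $u$ over $Q$. Balls are open unless stated otherwise, and $r(B)$ is the radius of $B$. The Hausdorff content $\Hc^a(E)$ is the infimum of $\sum_ir(B_i)^a$ over all countable covers of $E$ by balls. The constant $C$ may change from line to line.

\section{Fractional Sobolev spaces and capacities}\label{sec:spaces}
Let $s\in(0,1]$ and $q\in(1,\infty)$. For an open set or a cube $U$ put
\[
[u]_U^q\coloneqq\frac{c_{d,s}}2\int_U\int_U\frac{|u(x)-u(y)|^q}{|x-y|^{d+sq}}\dd y\dd x\quad(s<1),\qquad [u]_U^q\coloneqq\int_U|\nabla u|^q\dd x\quad(s=1),
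\]
where $c_{d,s}$ is the normalizing constant of the fractional Laplacian. Let $\|u\|_U^q\coloneqq\|u\|_{L^q(U)}^q+[u]_U^q$. The space $W=W_0^{s,q}(\Omega)$ is the closure of $\Cinf$ with respect to $\|\cdot\|\coloneqq\|\cdot\|_\Omega$. It is reflexive and compactly embedded in $L^q(\Omega)$. When needed, we extend its elements by a bounded linear operator to functions in $W^{s,q}(\R^d)$ with support in a fixed ball, see \cite{Hitch}.

The operations $\max$ and $\min$ are continuous on $W$. For a function $b\ge0$ and a number $t>0$ we use the truncations
\[
T_bu\coloneqq\max(-b,\min(u,b)),\qquad S_tu\coloneqq u-T_tu .
\]
They satisfy $[T_bu]_U^q\le[u]_U^q+[b]_U^q$ and $\|S_tu\|_U\le\|u\|_U$, and $S_tu\to u$ in $W$ for $t\to0$. The product rule and dominated convergence give
\begin{equation}\label{eq:product}
v\in W\cap L^\infty(\Omega),\quad 0\le\eta_n\le1,\quad\|\eta_n\|\to0\qquad\Longrightarrow\qquad\|\eta_nv\|\to0 .
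\end{equation}

The capacity $\capa(E)$ is the infimum of $\|u\|_{\R^d}^q$ over all $u$ with $u\ge1$ a.e.\ near $E$. Sets of capacity zero are called \emph{polar}. The terms \emph{quasi everywhere} (q.e.), \emph{quasi continuous} (q.c.) and \emph{quasi open} have their usual meaning. All these notions depend on $(s,q)$. The following facts are standard, see \cite[Chapters 2, 4 and 6]{AH} and \cite{Warma}. The last one follows from the boundedness of the maximal operator on $W^{s,q}(\R^d)$ as in \cite{Kin}.

\begin{proposition}\label{prop:cap}
\begin{enumerate}[label=(\roman*)]
\item A countable union of polar sets is contained in a polar Borel set. Every non-polar Borel set carries a non-zero finite measure that vanishes on polar sets.
\item Every $u\in W^{s,q}(\R^d)$ has a q.c.\ Borel representative, which is unique q.e. Every convergent sequence has a subsequence that converges q.e.
\item Quasi every point is a Lebesgue point of the q.c.\ representative.
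\end{enumerate}
\end{proposition}

By scaling, for each dyadic cube $Q$ there is a smooth function $0\le\eta_Q\le1$ with
\begin{equation}\label{eq:bump}
\eta_Q=1\text{ near }\overline Q,\qquad\|\eta_Q\|_{\R^d}^q\le C\ell(Q)^{d-sq}.
\end{equation}
Hence sets with $\Hc^{d-sq}(E)=0$ are polar if $sq<d$.

\begin{lemma}\label{lm:approx}
Let $\tilde u$ be a q.c.\ representative of $u\in W$ and let $\epsilon>0$. Then there are a compact set $F\subset\Omega\cap\{\tilde u\ne0\}$ and a bounded $v\in W$ such that $\tilde u|_F$ is continuous, $|v|\le|\tilde u|1_F$ q.e., and $\|v-u\|<\epsilon$.
\end{lemma}
\begin{proof}
The function $v_0\coloneqq S_tT_{|\phi|}u$ is bounded and has compact support. It is close to $u$ if $\phi\in\Cinf$ is close to $u$ and $t$ is small. Let $O$ be an open set of small capacity such that $\tilde u|_{\Omega\setminus O}$ is continuous. Choose $0\le\eta\le1$ of small norm with $\eta=1$ on $O$. By \eqref{eq:product}, we can take $v\coloneqq(1-\eta)v_0$ and $F\coloneqq(\supp\phi\cap\{|\tilde u|\ge t\})\setminus O$.
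\end{proof}

We want to use one measure for all orders, so we cannot require that it vanishes on polar sets.

\begin{definition}
For a measure $\mu$ and $u\in W$ let
\[
G_\mu(u)=G^{s,q}_\mu(u)\coloneqq\min\Big\{\io|\tilde u|^q\dd\mu:\ \tilde u\text{ is a q.c.\ Borel representative of }u\Big\}.
\]
For a Borel set $A\subseteq\Omega$ let $\infty_A(B)\coloneqq\infty$ if $A\cap B\neq\emptyset$, and $\infty_A(B)\coloneqq0$ otherwise. The class $\M$ consists of all measures $\lambda+\infty_A$ with $\lambda$ $\sigma$-finite.
\end{definition}

The minimum is attained: the members of a minimizing sequence agree outside one polar Borel set, and we can put $\tilde u=0$ there. The functional $G_\mu$ is convex. It is lower semicontinuous by Proposition \ref{prop:cap}(ii) and Fatou's lemma, and hence weakly lower semicontinuous. The functional $G_{\infty_A}$ is zero on
\[
W(A)\coloneqq\{u\in W:\ u=0\text{ q.e.\ on }A\}
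\]
and infinite elsewhere. If $A$ is closed in $\Omega$, then $W(A)$ is the closure of $C_c^\infty(\Omega\setminus A)$ by Lemma \ref{lm:approx} and mollification.

\begin{lemma}\label{lm:finite}
Let $\mu\in\M$ and let $\mathcal L(\mu)$ be the set of finite measures $\lambda\le\mu$ that vanish on polar sets. Then $\mathcal L(\mu)$ is stable under $\vee$, and $G_\mu=\sup_{\lambda\in\mathcal L(\mu)}G_\lambda$.
\end{lemma}
\begin{proof}
Stability and ``$\ge$'' are clear. Write $\mu=\lambda_0+\infty_A$. If $u\notin W(A)$, then Proposition \ref{prop:cap}(i) gives a non-zero measure on $A\cap\{\tilde u\ne0\}$ all of whose multiples are in $\mathcal L(\mu)$. So the supremum is infinite. Now let $u\in W(A)$. Since $\lambda_0$ is $\sigma$-finite, there is a polar Borel set $N$ such that $\lambda_0|_{\Omega\setminus N}$ vanishes on polar sets. Choose $\tilde u=0$ on $A\cup N$ and use monotone convergence.
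\end{proof}

\section{Limit measures of a given codimension}\label{sec:codim}
We now construct the measures $\mu^c$. For $c>0$ and a measure $m$, put
\[
|m|_c\coloneqq\sup\{\ell(Q)^{c-d}\,m(Q):\ Q\text{ dyadic}\}.
\]
This quantity is non-increasing in $c$, and $m(\Omega)\le C|m|_c$. If $m_k\to m$, then $|m|_c\le3^d\sup_k|m_k|_c$.

\begin{definition}
Let $(\mu_k)$ be a sequence of measures. A $c$-minorant is a sequence of measures $m_k\le\mu_k$ with $\sup_k|m_k|_c<\infty$. Let $\F_c$ be the set of all cluster points of $c$-minorants. We call $(\mu_k)$ regular if, for every $c>0$, each element of $\F_c$ is the limit of a $c$-minorant. In this case we put
\[
\mu^c(B)\coloneqq\sup_{m\in\F_c}m(B),\qquad\mu^{c-}(B)\coloneqq\sup_{c'<c}\mu^{c'}(B).
\]
\end{definition}

A subsequence of a regular sequence is regular and has the same sets $\F_c$.

\begin{lemma}\label{lm:regular}
Every sequence of measures has a regular subsequence. For a regular sequence, $\mu^c$ and $\mu^{c-}$ are measures that increase with $c$, and $\io g\dd\mu^c=\sup_{m\in\F_c}\io g\dd m$ for all Borel functions $g\ge0$. If $m\in\F_c$ and $F\subset\Omega$ is compact, then $m|_F\in\F_c$.
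\end{lemma}
\begin{proof}
Vague convergence of Radon measures is induced by a bounded separable metric. For $M\in\N$ let $\delta_k(m,M,c)$ be the distance from $m$ to the set $\{m'\le\mu_k:|m'|_c\le M\}$. It is monotone in $c$ and $1$-Lipschitz in $m$. By Helly's selection theorem and a diagonal argument, there is a subsequence along which $\delta_k(m,M,c)$ converges for all $c$, all $M$ and all $m$ in a countable dense set. It then converges for all $m$. Thus $\liminf_k\delta_k=0$ implies $\lim_k\delta_k=0$, and the subsequence is regular.

If two $c$-minorants converge to $m$ and $m'$, then their maximum is a $c$-minorant whose cluster points dominate $m$ and $m'$. So $\F_c$ is directed upwards. This implies the claims on $\mu^c$ and $\mu^{c-}$. Finally, let $(m_k)$ be a $c$-minorant with limit $m$, and let $\varphi_j\in C_c(\Omega)$ decrease to $1_F$ with $\varphi_j\le1$. Then $\varphi_jm_{k_j}\to m|_F$ if $k_j$ grows fast enough.
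\end{proof}

The next example will be needed in Section \ref{sec:class}. For $0\le V\in C_c(\Omega)$, $0<a<d$ and small $h>0$ let
\begin{equation}\label{eq:example}
V^{a,h}\coloneqq\sum_{x\in h\mathbb Z^d}V(x)\,\frac{h^d}{|B_r|}\,1_{B_r(x)},\qquad\text{where }r^{d-a}=h^d .
\end{equation}

\begin{lemma}\label{lm:example}
Let $h_k\to0$ and $\mu_k=\sum_{j=1}^NV_j^{a_j,h_k}\dd x$. Then $\mu^c=\sum_{a_j\le c}V_j\dd x$ for every regular subsequence.
\end{lemma}
\begin{proof}
We have $V^{a,h}\dd x\to V\dd x$. The mass of a cube of side $\ell$ is at most $C\ell^d$ for $\ell\ge h$, at most $Cr^{d-a}$ for $r\le\ell\le h$, and at most $Cr^{-a}\ell^d$ for $\ell\le r$. Hence $|V^{a,h}\dd x|_a\le C$, which gives ``$\ge$''. If $c<a$, a measure $m$ gives the union of the balls in \eqref{eq:example} a mass of at most $C|m|_ch^{-d}r^{d-c}=C|m|_cr^{a-c}$. This tends to zero along every $c$-minorant, which gives ``$\le$''.
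\end{proof}

Two lemmas connect $|\cdot|_c$ with the space $W$. The first is a standard trace estimate, compare \cite[Chapter 7]{AH}.

\begin{lemma}\label{lm:trace}
Let $c<sq$ and $|m|_c<\infty$. Then $m$ vanishes on polar sets. For all $u\in W^{s,q}(\R^d)$, all dyadic cubes $Q$ and all $n\ge0$,
\begin{align}
\int_Q|u-u_Q|^q\dd m&\le C|m|_c\,\ell(Q)^{sq-c}\,[u]_Q^q,\label{eq:traceLoc}\\
\io|u|^q\dd m&\le C|m|_c\big(2^{nc}\|u\|_{L^q(\R^d)}^q+2^{-n(sq-c)}[u]_{\R^d}^q\big).\label{eq:traceGlob}
\end{align}
\end{lemma}
\begin{proof}
Let $u$ be continuous, and let $A_ju\coloneqq u_R$ on each dyadic cube $R$ of side $2^{-j}$. If $R'$ is a child of $R$, Poincar\'e's inequality gives $|u_{R'}-u_R|^q\le C\ell(R)^{sq-d}[u]_R^q$. Summing over $R\subseteq Q$, we obtain
\[
\int_Q|A_{j+1}u-A_ju|^q\dd m\le C|m|_c2^{-j(sq-c)}[u]_Q^q\qquad\text{for }2^{-j}\le\ell(Q).
\]
Minkowski's inequality yields \eqref{eq:traceLoc}, and summation over the cubes of side $2^{-n}$ yields \eqref{eq:traceGlob}. Applying \eqref{eq:traceGlob} to mollified test functions for the capacity shows $m(O)\le C|m|_c\capa(O)$ for open sets $O$. So $m$ vanishes on polar sets, and both estimates extend by density and Fatou's lemma.
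\end{proof}

The second lemma says that a measure which dominates only little mass of codimension $sq$ can be cut down cheaply. Its proof is Frostman's construction \cite[Theorem 8.8]{Mattila}, applied to a measure instead of a set.

\begin{lemma}\label{lm:cut}
Let $\mu\in\M$, $M>0$ and $a>\sup\{m(\Omega):m\le\mu,\ |m|_{sq}\le M\}$. Then there is $\eta\in W^{s,q}(\R^d)$ with
\[
0\le\eta\le1,\qquad\|\eta\|_{\R^d}^q\le\frac{Ca}M,\qquad\io(1-\eta)^q\dd\lambda\le a\quad\text{for all }\lambda\in\mathcal L(\mu),
\]
where $C$ is the constant from \eqref{eq:bump}.
\end{lemma}
\begin{proof}
For a single $\lambda$, the set of such $\eta$ is bounded, convex and closed, hence weakly compact. Since $\mathcal L(\mu)$ is stable under $\vee$, it suffices to show that each of these sets is non-empty.

Fix $\lambda$ and $n\in\N$. Start from $\lambda$ and go through $j=n,n-1,\dots,0$. On each dyadic cube of side $2^{-j}$ whose current mass exceeds $M2^{-j(d-sq)}$, multiply the measure by the constant that reduces its mass to this value. The result is a measure $m_n=g_n\lambda$ with $0\le g_n\le1$ and $m_n(Q)\le M\ell(Q)^{d-sq}$ whenever $\ell(Q)\ge2^{-n}$. Let $Q_1,\dots,Q_I$ be the maximal cubes on which a reduction took place. Then
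\begin{equation}\label{eq:flowcut}
m_n(\Omega)=M\sum_i\ell(Q_i)^{d-sq}+\lambda\Big(\Omega\setminus\bigcup_iQ_i\Big).
\end{equation}
A subsequence of $(g_n)$ converges weakly in $L^2(\lambda)$ to some $g$. The measure $m=g\lambda$ satisfies $m\le\mu$ and $|m|_{sq}\le M$. Therefore $m_n(\Omega)<a$ for some $n$. For this $n$ put $\eta\coloneqq\max_i\eta_{Q_i}$, with $\eta=0$ if there is no such cube. Since $\|\eta\|_{\R^d}^q\le\sum_i\|\eta_{Q_i}\|_{\R^d}^q$, the claim follows from \eqref{eq:bump} and \eqref{eq:flowcut}.
\end{proof}

\section{Identification of the limit}\label{sec:limit}
\subsection{General measures}
We begin with two bounds that hold for every pair $(s,q)$.

\begin{theorem}\label{tm:bounds}
Let $(\mu_k)\subset\M$ be regular, $s\in(0,1]$ and $q\in(1,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $u_k\wto u$ in $W$, then $\liminf_kG_{\mu_k}(u_k)\ge G_{\mu^{sq-}}(u)$.
\item For every $u\in W$ there are $u_k\to u$ in $W$ with $|u_k|\le|u|$ and $\limsup_kG_{\mu_k}(u_k)\le G_{\mu^{sq}}(u)$.
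\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $c<sq$ and $m\in\F_c$, and let $(m_k)$ be a $c$-minorant with limit $m$. Apply \eqref{eq:traceGlob} to $u_k-u$, and let first $k$ and then $n$ tend to infinity. This shows $\io|u_k-u|^q\dd m_k\to0$. Moreover, $\io|u|^q\dd m_k\to\io|u|^q\dd m$. This is clear for $u\in\Cinf$ and extends to $W$ by \eqref{eq:traceGlob}. As $m_k$ vanishes on polar sets, we obtain
\[
\liminf_kG_{\mu_k}(u_k)\ge\lim_k\io|u_k|^q\dd m_k=\io|u|^q\dd m .
\]
Now take the supremum over $m$ and $c$.

(ii) We may assume $G_{\mu^{sq}}(u)<\infty$. Let $\tilde u$ be a representative that attains this value. Fix $\epsilon>0$, put $a\coloneqq G_{\mu^{sq}}(u)+\epsilon$, and take $F$ and $v$ from Lemma \ref{lm:approx}. Extend the restriction of $|\tilde u|^q$ to $F$ to a continuous function $\varphi$ on $\Omega$ that lies between two positive constants. Let $F_j\subset\Omega$ be compact neighbourhoods decreasing to $F$.

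We claim that for every $M>0$ there is $j$ such that
\begin{equation}\label{eq:claim}
\sup\{m(\Omega):\ m\le\varphi1_{F_j}\mu_k,\ |m|_{sq}\le M\}<a\qquad\text{for all large }k.
\end{equation}
Otherwise, there are increasing indices $k_j$ and measures $m_j\le\varphi1_{F_j}\mu_{k_j}$ with $|m_j|_{sq}\le M$ and $m_j(\Omega)\ge a-1/j$. The measures $\varphi^{-1}m_j\le\mu_{k_j}$ then have a cluster point $m\in\F_{sq}$ with support in $F$. It satisfies
\[
a\le\io\varphi\dd m=\int_F|\tilde u|^q\dd m\le G_{\mu^{sq}}(u),
\]
which is a contradiction.

By \eqref{eq:claim}, Lemma \ref{lm:cut} applies to $\varphi1_{F_j}\mu_k$ for large $k$ and gives functions $\eta_k$. Put $u_k\coloneqq(1-\eta_k)v$. For $\lambda\in\mathcal L(\mu_k)$ we have
\[
\io|u_k|^q\dd\lambda\le\io(1-\eta_k)^q\varphi1_{F_j}\dd\lambda\le a,
\]
so $G_{\mu_k}(u_k)\le a$ by Lemma \ref{lm:finite}. Since $\|\eta_k\|^q\le Ca/M$, property \eqref{eq:product} allows us to choose $M$ such that $\|u_k-u\|<2\epsilon$ for all large $k$. A diagonal argument for $\epsilon\to0$ finishes the proof.
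\end{proof}

We call $(s,q)$ \emph{critical} for the regular sequence if $G_{\mu^{sq-}}\ne G_{\mu^{sq}}$ on $W$. If $(s,q)$ is not critical, then (i) and (ii) say that $G_{\mu_k}$ converges to $G_{\mu^{sq}}$ in the sense of Mosco.

To count the critical pairs, let $(X_t)$ be one of the scales
\[
X_t=W_0^{t,q}(\Omega),\quad t\in(0,1),\qquad\text{or}\qquad X_t=W_0^{1,t}(\Omega),\quad t\in(1,\infty).
\]
In both cases $X_{t'}$ is embedded in $X_t$ for $t<t'$, with locally uniform constants. A function on $\Omega$ that is q.c.\ for $X_{t'}$ is also q.c.\ for $X_t$.

\begin{lemma}\label{lm:count}
Let $H_t\colon X_t\to[0,\infty]$ be arbitrary functionals. Then all but countably many $t$ have the following property. For every $u\in X_t$ with $H_t(u)<\infty$ there are $t_n>t$ and $u_n\in X_{t_n}$ such that $t_n\to t$, $u_n\wto u$ in $X_t$, and $H_{t_n}(u_n)\to H_t(u)$.
\end{lemma}
\begin{proof}
Let $T$ be the set where the property fails. For $t\in T$ choose a function $u_t$ for which it fails, and put
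\[
y_t\coloneqq(u_t,\|u_t\|_{X_t},H_t(u_t))\in L^1(\Omega)\times\R^2 .
\]
There is no sequence $t_n\in T$ with $t_n>t$, $t_n\to t$ and $y_{t_n}\to y_t$. Indeed, $(u_{t_n})$ would then be bounded in $X_t$ and converge weakly to $u_t$, contrary to the choice of $u_t$. Hence there are a rational number $r>t$ and a set $U$ from a fixed countable base of $L^1(\Omega)\times\R^2$ such that
\[
t=\max\{t'\in T:\ t'<r,\ y_{t'}\in U\}.
\]
The pair $(r,U)$ determines $t$, so $T$ is countable.
\end{proof}

\begin{theorem}\label{tm:countable}
Every sequence in $\M$ has a subsequence $(\mu_k)$ such that $G^{s,q}_{\mu_k}\to G^{s,q}_{\mu^{sq}}$ in the sense of Mosco
\begin{enumerate}[label=(\roman*)]
\item for each $q\in(1,\infty)$ and all $s\in(0,1]$ outside a countable set, which may depend on $q$,
\item for $s=1$ and all $q\in(1,\infty)$ outside a countable set.
\end{enumerate}
More precisely, for every regular subsequence only countably many pairs on each of these lines are critical.
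\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{lm:count} to $H_t\coloneqq G^{t,q}_{\mu^{tq-}}$. Let $t$ have the property stated there, and let $H_t(u)<\infty$. Since $\mu^{tq}\le\mu^{t_nq-}$, weak lower semicontinuity gives
\[
G^{t,q}_{\mu^{tq}}(u)\le\liminf_nG^{t,q}_{\mu^{tq}}(u_n)\le\lim_nH_{t_n}(u_n)=H_t(u).
\]
So $(t,q)$ is not critical.

(ii) Use $H_t\coloneqq G^{1,t}_{\mu^{t-}}$. For $\tau>0$ we have $S_\tau u_n\wto S_\tau u$ and $|S_\tau u_n|^t\le\tau^{t-t_n}|u_n|^{t_n}$. The same argument gives $G^{1,t}_{\mu^t}(S_\tau u)\le H_t(u)$. Now let $\tau\to0$.
\end{proof}

\subsection{Perforated domains}
Let $K_k$ be closed in $\Omega$, and assume that the sequence $\mu_k=\infty_{K_k}$ is regular. Then each $\F_c$ is a cone, so $G_{\mu^c}$ only takes the values $0$ and $\infty$. We describe the limits by one function.

\begin{definition}\label{def:sigma}
Let $c\in(0,d]$. The sequence $(K_k)$ is $c$-dense at $x\in\Omega$ if there are $\theta>0$ and arbitrarily small balls $B\ni x$ with
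\[
\liminf_{k\to\infty}\Hc^{d-c}(K_k\cap B)\ge\theta\,r(B)^{d-c}.
\]
The asymptotic codimension $\sigma(x)$ is the infimum of all such $c$, with $\inf\emptyset=\infty$.
\end{definition}

For $E\subseteq B$, only balls of radius at most $r(B)$ are needed to compute $\Hc^{d-c}(E)$. Therefore
\begin{equation}\label{eq:contentMon}
c\mapsto r(B)^{c-d}\,\Hc^{d-c}(E)\quad\text{is non-decreasing.}
\end{equation}
For fixed $c$ and $\theta$, the points in Definition \ref{def:sigma} form a countable intersection of open sets. Hence $\sigma$ is a Borel function.

\begin{lemma}\label{lm:sigmaUp}
For every $c>0$ it holds $\mu^c(\{\sigma>c\})=0$.
\end{lemma}
\begin{proof}
By inner regularity of finite measures and Lemma \ref{lm:regular}, it suffices to show the following: if $m\in\F_c$ is non-zero and has compact support, then $\sigma(x)\le c$ for some $x\in\supp m$. Let $(m_k)$ be a $c$-minorant with limit $m$. If $c\ge d$, every point of $\supp m$ will do, since each ball around it meets $K_k$ for large $k$.

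Let $c<c'<d$. We claim that every open set $U\subseteq\Omega$ with $m(U)>0$ contains the closure of an arbitrarily small ball $B$ such that
\begin{equation}\label{eq:goodBall}
m(B)>0\qquad\text{and}\qquad\liminf_k\Hc^{d-c'}(K_k\cap B)\ge\tfrac12r(B)^{d-c'} .
\end{equation}
Choose a small ball $B_{4\rho}(y)\subset U$ and $\varphi\in C_c(B_\rho(y))$ with $0\le\varphi\le1$ and $m'\coloneqq\varphi m\ne0$. Put $m_k'\coloneqq\varphi m_k$. Let $\Lambda\in(0,\infty)$ be the supremum of $r(B)^{c'-d}m'(B)$ over all balls, and let $\Lambda_k$ be the same supremum for $m_k'$.

We have $\limsup_k\Lambda_k\le\Lambda$. Indeed, $r(B)^{c'-d}m_k'(B)\le C\min(r(B)^{c'-c},r(B)^{c'-d})$, so very small and very large balls can be ignored. Any remaining sequence of balls $B_k$ that meet $B_\rho(y)$ has a subsequence converging to a ball $B$. Along it, $\limsup_km_k'(B_k)\le m'(\overline B)\le\Lambda r(B)^{d-c'}$.

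As $m'$ is supported in $B_\rho(y)$, there is a ball $B$ with $r(B)\le\rho$ and $m'(B)\ge\frac12\Lambda r(B)^{d-c'}$. It meets $B_\rho(y)$, so $\overline B\subset U$. The measure $m_k'$ is concentrated on $K_k$, and thus $\Hc^{d-c'}(K_k\cap B)\ge m_k'(B)/\Lambda_k$. Since $\liminf_km_k'(B)\ge m'(B)$, this proves \eqref{eq:goodBall}.

Apply the claim repeatedly with exponents $c_j'\searrow c$. We obtain balls with $\overline{B_{j+1}}\subset B_j$ and $r(B_j)\to0$. Their common point $x$ lies in $\supp m$. By \eqref{eq:contentMon}, the sequence is $c'$-dense at $x$ for every $c'\in(c,d)$. Hence $\sigma(x)\le c$.
\end{proof}

\begin{lemma}\label{lm:sigmaLow}
If $u\in W$ and $G_{\mu^{sq-}}(u)<\infty$, then $u=0$ q.e.\ on $\{\sigma<sq\}$.
\end{lemma}
\begin{proof}
There is $e\in L^1(\R^d)$ with $[u]_U^q\le\int_Ue\dd x$ for all $U$. Therefore
\begin{equation}\label{eq:density}
\lim_{r\to0}r^{sq-d}[u]_{B_r(x)}^q=0\qquad\text{for q.e.\ }x.
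\end{equation}
This is clear for $sq\ge d$. For $sq<d$ it holds outside a set of zero $(d-sq)$-dimensional Hausdorff measure \cite[Section 2.4.3]{EG}, which is polar.

Let $x$ be a Lebesgue point of $u$ that satisfies \eqref{eq:density} and $\sigma(x)<sq$. Choose $c<sq$, $\theta>0$ and balls $B_j\ni x$ with radii $r_j\to0$ as in Definition \ref{def:sigma}. By Frostman's lemma, for large $k$ the set $K_k\cap B_j$ carries a measure with $|\cdot|_c\le1$ and mass at least $\theta r_j^{d-c}/C$. Let $m_j\in\F_c$ be a cluster point of these measures. Then $|m_j|_c\le3^d$. Moreover, $u=0$ $m_j$-a.e., because all multiples of $m_j$ belong to $\F_c$.

Some dyadic cube $Q_j$ with side length in $[r_j,2r_j)$ meets $\overline{B_j}$ and satisfies $m_j(Q_j)\ge\theta r_j^{d-c}/C$. Now \eqref{eq:traceLoc} and \eqref{eq:density} give
\[
|u_{Q_j}|^q\le C\theta^{-1}r_j^{sq-d}[u]_{Q_j}^q\to0 .
\]
Hence $u(x)=0$. Proposition \ref{prop:cap}(iii) completes the proof.
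\end{proof}

\begin{theorem}\label{tm:holes}
Let $K_k$ be closed in $\Omega$, and let $(\infty_{K_k})$ be regular with asymptotic codimension $\sigma$. Then the following holds for all $s\in(0,1]$ and $q\in(1,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item Every weak cluster point of a sequence $u_k\in W(K_k)$ belongs to $W(\{\sigma<sq\})$.
\item Every $u\in W(\{\sigma\le sq\})$ is the strong limit of a sequence $u_k\in W(K_k)$.
\item If $(s,q)$ is not critical, then $W(K_k)\to W(\{\sigma<sq\})$ in the sense of Mosco. For each $q$ this is the case for all but countably many $s$, and for $s=1$ it is the case for all but countably many $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lm:sigmaUp} shows $\mu^{sq}\le\infty_{\{\sigma\le sq\}}$ and $\mu^{sq-}\le\infty_{\{\sigma<sq\}}$. Together with Lemma \ref{lm:sigmaLow}, this gives
\begin{equation}\label{eq:sigmaBounds}
G_{\infty_{\{\sigma<sq\}}}=G_{\mu^{sq-}}\le G_{\mu^{sq}}\le G_{\infty_{\{\sigma\le sq\}}}.
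\end{equation}
Now apply Theorems \ref{tm:bounds} and \ref{tm:countable}.
\end{proof}

\begin{remark}
By \eqref{eq:sigmaBounds}, a given pair $(s,q)$ is not critical if $\{\sigma=sq\}$ is polar. For example, let $K_k$ be compact connected sets that converge in the Hausdorff distance to a set $K$ with more than one point. Then $\sigma\le d-1$ on $K\cap\Omega$ and $\sigma=\infty$ elsewhere. So Mosco convergence holds whenever $sq>d-1$, in agreement with \cite{Sv,BT} for $s=1$.
\end{remark}

\section{Simultaneous $\gamma$-limits}\label{sec:class}
In this section $q=2$. We write $W^s=H_0^s(\Omega)$, $\|\cdot\|_s$ and $G^s_\mu$ to show the dependence on $s\in(0,1]$. The class $\Ms$ of capacitary measures consists of the measures that vanish on polar sets and are outer regular with respect to quasi open sets. For $f\in L^2(\Omega)$ put
\[
E^s_\mu(f)\coloneqq\min_{u\in W^s}\Big(\|u\|_s^2+G^s_\mu(u)-2\io fu\dd x\Big).
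\]
We write $\mu_k\gto{s}\nu$ if the minimizers converge weakly in $W^s$ for all $f$. This is equivalent to $\Gamma$-convergence of $\|\cdot\|_s^2+G^s_{\mu_k}$ to $\|\cdot\|_s^2+G^s_\nu$ in $L^2(\Omega)$, see \cite[Chapter 13]{DMbook}. By polarization, it is also equivalent to $E^s_{\mu_k}(f)\to E^s_\nu(f)$ for all $f$ in a dense subset of $L^2(\Omega)$.

We use three known facts, see \cite[Theorem 3.13, Proposition 3.9, Lemma 2.9]{Lentz} for $s<1$ and \cite{DMG} for $s=1$.
\begin{enumerate}[label=(C\arabic*)]
\item Every sequence in $\Ms$ has a subsequence that $\gamma_s$-converges to an element of $\Ms$.
\item For $\nu\in\Ms$ there is a Borel set $A$ such that $\nu$ is $\sigma$-finite on $\Omega\setminus A$ and infinite on all non-polar Borel subsets of $A$.
\item The characteristic function of a quasi open set is q.e.\ the limit of an increasing sequence of non-negative functions in $W^s$.
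\end{enumerate}
By (C2), each $\nu\in\Ms$ has the same functional $G^s$ as an element of $\M$, and Lemma \ref{lm:finite} holds for $\nu$. Conversely, each $\mu\in\M$ has the same functional $G^s$ as an element of $\Ms$. This element is obtained by discarding polar sets and passing to the quasi open outer regularization, compare \cite{DMcap}.

\begin{theorem}\label{tm:simult}
Every sequence in $\M$ has a subsequence that $\gamma_s$-converges for every $s\in(0,1]$. For all but countably many $s$, the limit is given by $\mu^{2s}$.
\end{theorem}
\begin{proof}
Take a regular subsequence. Theorem \ref{tm:bounds} gives $\Gamma$-convergence at the non-critical orders. The critical orders are countable, so (C1) and a diagonal argument apply to them.
\end{proof}

We now determine which families of limits occur. The necessary conditions follow from Section \ref{sec:limit}.

\begin{lemma}\label{lm:necessary}
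Let $(\mu_k)\subset\M$ and $\mu_k\gto{s}\nu_s$. Then every regular subsequence satisfies $G^s_{\mu^{2s-}}\le G^s_{\nu_s}\le G^s_{\mu^{2s}}$. If also $\mu_k\gto{t}\nu_t$ for some $t>s$, then $G^s_{\nu_s}\le G^t_{\nu_t}$ on $W^t$.
\end{lemma}
\begin{proof}
The lower bound follows by applying Theorem \ref{tm:bounds}(i) to a recovery sequence. The upper bound follows by inserting the sequence from Theorem \ref{tm:bounds}(ii) into the liminf inequality. On $W^t$ we then have $G^s_{\nu_s}\le G^s_{\mu^{2s}}\le G^t_{\mu^{2t-}}\le G^t_{\nu_t}$.
\end{proof}

We call a family $\nu_s\in\Ms$, $s\in(0,1]$, \emph{increasing} if $G^s_{\nu_s}\le G^t_{\nu_t}$ on $W^t$ for all $s<t$. To realize such a family, it is enough to treat finitely many orders at a time.

\begin{lemma}\label{lm:finitelyMany}
Let $(\nu_s)$ be increasing and $\mathcal C\subseteq\M$. Assume that for all finite sets $S\subset(0,1]$, $D\subset L^2(\Omega)$ and all $\epsilon>0$ there is $\mu\in\mathcal C$ with $|E^s_\mu(f)-E^s_{\nu_s}(f)|<\epsilon$ for $s\in S$ and $f\in D$. Then some sequence in $\mathcal C$ $\gamma_s$-converges to $\nu_s$ for every $s\in(0,1]$.
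\end{lemma}
\begin{proof}
Put $H_s\coloneqq\sup_{r<s}G^r_{\nu_r}$ on $W^s$. Let $S_0\subset(0,1]$ be a countable dense set that contains $1$ and the exceptional set of Lemma \ref{lm:count} for $(H_s)$. By assumption, there is a sequence in $\mathcal C$ with $\mu_k\gto{s}\nu_s$ for all $s\in S_0$.

Let $s\notin S_0$, and let $\nu$ be the $\gamma_s$-limit of a subsequence. By Lemma \ref{lm:necessary} and density of $S_0$, both $G=G^s_\nu$ and $G=G^s_{\nu_s}$ satisfy
\[
H_s\le G\ \text{ on }W^s,\qquad G\le H_t\ \text{ on }W^t\text{ for all }t>s .
\]
As $G$ is weakly lower semicontinuous, Lemma \ref{lm:count} gives $G=H_s$. Hence $G^s_\nu=G^s_{\nu_s}$. By (C1), the whole sequence converges to $\nu_s$.
\end{proof}

In the next lemma, $\rho_\delta$ denotes a standard mollifier.

\begin{lemma}\label{lm:mollify}
Let $\nu\in\Ms$ be concentrated on an open set $U\subseteq\Omega$. Let $D\subset L^2(\Omega)$ be finite and $\epsilon>0$.
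\begin{enumerate}[label=(\roman*)]
\item There is a measure $\lambda\le\nu$ in $H^{-s}(\R^d)$ with compact support in $U$ such that $E^s_\lambda(f)>E^s_\nu(f)-\epsilon$ for $f\in D$.
\item If a measure $\lambda\in H^{-s}(\R^d)$ has compact support in $\Omega$, then $\lambda*\rho_\delta\gto{s}\lambda$ for $\delta\to0$. Moreover, $G^s_{\lambda*\rho_\delta}(v)\to G^s_\lambda(v)$ for bounded $v\in W^s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A finite measure that vanishes on polar sets is an increasing limit of measures in $H^{-s}(\R^d)$ \cite[Theorem 2.2.4]{FOT}. So by Lemma \ref{lm:finite}, $G^s_\nu$ is the supremum of $G^s_\lambda$ over all $\lambda\le\nu$ in $H^{-s}(\R^d)$ with compact support in $U$. This family is directed, and the sublevel sets in the definition of $E^s_\lambda(f)$ are weakly compact. Hence $\sup_\lambda E^s_\lambda(f)=E^s_\nu(f)$, and one $\lambda$ serves all $f\in D$.

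(ii) We have $\lambda*\rho_\delta\to\lambda$ in $H^{-s}(\R^d)$, and $v^2\in W^s$ for bounded $v\in W^s$. This gives the second claim and, by truncation, the limsup inequality. If $v_\delta\wto v$, then $(T_nv_\delta)^2\wto(T_nv)^2$ for each $n$. This gives the liminf inequality for $n\to\infty$.
\end{proof}

Next, we replace a potential by holes. This is the construction of \cite{CM}, see also \cite{DMMa,CafM,Foc}. We give a proof that covers all the orders we need. It uses the following fact. If $\chi\in\Cinf$ with $0\le\chi\le1$ and $\chi z$ is extended by zero, then $\|\chi z\|_{\R^d}\le\|z\|_s+C\|z\|_{L^2(\Omega)}$. Hence
\begin{equation}\label{eq:cutoff}
\|\chi z_h\|_{\R^d}^2\le\|z_h\|_s^2+o(1)\qquad\text{if }z_h\wto0\text{ in }W^s .
\end{equation}

\begin{lemma}\label{lm:perforate}
Let $2s\le d$ and $0\le V\in C_c(\Omega)$. Then there are finite unions of closed balls $K_h$, within distance $h$ of $\supp V$, such that $\infty_{K_h}\gto{s}V\dd x$ for $h\to0$. Moreover, there are $\zeta_h\wto0$ in $W^s$ with $0\le\zeta_h\le1$ and $\zeta_h=1$ q.e.\ on $K_h$.
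\end{lemma}
\begin{proof}
Let $g$ be the convolution kernel of $(1+(-\Delta)^s)^{-1}$. As a mixture of Gaussians, it is positive, integrable, radially decreasing and continuous away from zero. The function $r\mapsto\capa(\overline{B_r})$ is continuous by scaling. For $r\to0$ it tends to zero since $2s\le d$, while $r^{-d}\capa(\overline{B_r})\to\infty$ by the Sobolev embedding. So for each $x_i\in h\mathbb Z^d$ with $V(x_i)>0$ there is a closed ball $B_i$ around $x_i$ with capacity $V(x_i)h^d$, and the radii are uniformly $o(h)$. Let $K_h$ be the union of these balls. The equilibrium measure $e_i$ of $B_i$ has mass $V(x_i)h^d$, and $g*e_i\le1$ with equality q.e.\ on $B_i$.

For $u\in\Cinf$ put
\[
\Gamma_h\coloneqq\sum_iu(x_i)e_i,\qquad\theta_h\coloneqq g*(\Gamma_h-uV).
\]
Uniformly in $x$, it holds
\[
\sum_{|x_i-x|>h/2}u(x_i)\,(g*e_i)(x)\to(g*(uV))(x).
\]
Indeed, the terms with $|x_i-x|\le\delta$ contribute at most $C\int_{B_{C\delta}}g\dd x$ by monotonicity of $g$. The others form Riemann sums of a uniformly continuous function. Consequently, $\theta_h-u\to0$ uniformly on $K_h$ outside a polar set, and $\theta_h\to0$ uniformly outside each neighbourhood of $\supp V$.

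The same estimate shows that $g*|\Gamma_h|$ is uniformly bounded. Hence $\Gamma_h$ is bounded in $H^{-s}(\R^d)$ and converges weakly to $uV$. It follows that $\theta_h\wto0$ in $H^s(\R^d)$ and
\[
\|\theta_h\|_{\R^d}^2=\int\theta_h\dd\Gamma_h-\int\theta_huV\dd x\to\io u^2V\dd x .
\]

For suitable $t_h\to0$, the function $u_h\coloneqq S_{t_h}(u-\theta_h)$ has compact support in $\Omega$ and vanishes q.e.\ on $K_h$. It converges to $u$ in $L^2(\Omega)$, and $\limsup_h\|u_h\|_s^2\le\|u\|_s^2+\io u^2V\dd x$. By density, this proves the limsup inequality.

Now let $v_h\wto v$ in $W^s$ with $v_h=0$ q.e.\ on $K_h$. Choose $\chi$ as in \eqref{eq:cutoff} with $\chi=1$ near $\supp V$. Then
\[
(\chi(v-v_h),\theta_h)_{H^s(\R^d)}=\int\chi v\dd\Gamma_h+o(1)\to\io uvV\dd x .
\]
Expanding $\|\chi(v-v_h)-\theta_h\|_{\R^d}^2\ge0$ and using \eqref{eq:cutoff}, we get
\[
\liminf_h\|v_h\|_s^2-\|v\|_s^2=\liminf_h\|v-v_h\|_s^2\ge\io(2uv-u^2)V\dd x .
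\]
Letting $u\to v$ proves the liminf inequality. Finally, take $u=\chi$ and $\zeta_h\coloneqq\min(1,2|\chi\theta_h|)$.
\end{proof}

\begin{theorem}\label{tm:classPot}
Let $d\ge2$ and $\nu_s\in\Ms$ for $s\in(0,1]$. There is a sequence in $\M$ that $\gamma_s$-converges to $\nu_s$ for every $s$ if and only if $(\nu_s)$ is increasing. In this case, one can choose measures with bounded densities.
\end{theorem}
\begin{proof}
Necessity is Lemma \ref{lm:necessary}. For sufficiency we verify the assumption of Lemma \ref{lm:finitelyMany} for $S=\{s_1<\dots<s_N\}$. Choose $\lambda_j\le\nu_{s_j}$ by Lemma \ref{lm:mollify}(i) with $U=\Omega$.

For $i<j$ we have $\lambda_i\in H^{-s_j}(\R^d)$ and $\io u^2\dd\lambda_i\le\io u^2\dd\nu_{s_j}$ on $W^{s_j}$. By (C3), $\lambda_i\le\nu_{s_j}$ on quasi open sets, and by outer regularity on all Borel sets. Replacing $\lambda_j$ by $\lambda_1\vee\dots\vee\lambda_j$, we may thus assume $0=\lambda_0\le\lambda_1\le\dots\le\lambda_N$.

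Put $V_j\coloneqq(\lambda_j-\lambda_{j-1})*\rho_\delta$ and choose $a_j\in(2s_{j-1},2s_j)$, where $s_0=0$. By Lemma \ref{lm:example} and Theorem \ref{tm:bounds},
\[
\sum_{i=1}^NV_i^{a_i,h}\dd x\ \gto{s_j}\ \sum_{i\le j}V_i\dd x=\lambda_j*\rho_\delta\qquad\text{for }h\to0 .
\]
By Lemma \ref{lm:mollify}(ii), it suffices to take first $\delta$ and then $h$ small.
\end{proof}

\begin{theorem}\label{tm:classHoles}
Let $d\ge2$ and $\nu_s\in\Ms$ for $s\in(0,1]$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are sets $K_k$, closed in $\Omega$, with $\infty_{K_k}\gto{s}\nu_s$ for every $s\in(0,1]$.
\item There is a Borel function $\sigma\colon\Omega\to[0,\infty]$ such that
\[
G^s_{\infty_{\{\sigma<2s\}}}\le G^s_{\nu_s}\le G^s_{\infty_{\{\sigma\le2s\}}}\qquad\text{for every }s\in(0,1].
\]
\item If $s<t$ and $u\in W^t\cap L^2_{\nu_t}(\Omega)$, then $u=0$ $\nu_s$-a.e.
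\end{enumerate}
In this case, the sets $K_k$ can be chosen as finite unions of closed balls.
\end{theorem}
\begin{proof}
Lemma \ref{lm:necessary} and \eqref{eq:sigmaBounds} show that (i) implies (ii). Under (ii), a function $u\in W^t\cap L^2_{\nu_t}(\Omega)$ vanishes q.e.\ on $\{\sigma<2t\}\supseteq\{\sigma\le2s\}$, which gives (iii).

Assume (iii). Then the family is increasing, and we verify the assumption of Lemma \ref{lm:finitelyMany} for $S=\{s_1<\dots<s_N\}$. Write $\nu_j\coloneqq\nu_{s_j}$. We build one family of holes for each order. The holes for higher orders will be invisible at order $s_j$, and the holes for lower orders will avoid the supports of almost optimal functions of order $s_j$.

For $f\in D$, apply Lemma \ref{lm:approx} to the minimizer in $E^{s_j}_{\nu_j}(f)$. We obtain a bounded $v_{j,f}\in W^{s_j}$ that vanishes q.e.\ outside a compact set $F_{j,f}$ and satisfies
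\begin{equation}\label{eq:almostMin}
\|v_{j,f}\|_{s_j}^2+G^{s_j}_{\nu_j}(v_{j,f})-2\io fv_{j,f}\dd x<E^{s_j}_{\nu_j}(f)+\epsilon .
\end{equation}
The minimizer is non-zero on $F_{j,f}$, so (iii) gives $\nu_i(F_{j,f})=0$ for $i<j$. Thus $\nu_i$ is concentrated on the open set $U_i\coloneqq\Omega\setminus\bigcup_{j>i,\,f\in D}F_{j,f}$. By Lemma \ref{lm:mollify}, there is $0\le V_i\in C_c(U_i)$ with
\begin{equation}\label{eq:Vi}
E^{s_i}_{V_i\dd x}(f)>E^{s_i}_{\nu_i}(f)-\epsilon,\qquad\io v_{i,f}^2V_i\dd x<G^{s_i}_{\nu_i}(v_{i,f})+\epsilon\qquad\text{for }f\in D .
\end{equation}
Let $K_{i,h}$ and $\zeta_{i,h}$ be given by Lemma \ref{lm:perforate} for $V_i$ and $s_i$, and put $K_h\coloneqq\bigcup_iK_{i,h}$. Since $K_h\supseteq K_{j,h}$,
\[
\liminf_{h\to0}E^{s_j}_{\infty_{K_h}}(f)\ge E^{s_j}_{V_j\dd x}(f)>E^{s_j}_{\nu_j}(f)-\epsilon .
\]

For the upper bound, fix $j$ and $f$ and write $v\coloneqq v_{j,f}$. By Lemma \ref{lm:perforate}, there are $v_h\wto v$ in $W^{s_j}$ that vanish q.e.\ on $K_{j,h}$ and satisfy
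\begin{equation}\label{eq:recovery}
\limsup_h\|v_h\|_{s_j}^2\le\|v\|_{s_j}^2+\io v^2V_j\dd x .
\end{equation}
Choose $\chi\in\Cinf$ with $0\le\chi\le1$, $\chi=1$ on $F_{j,f}$, and $\chi=0$ near $\supp V_i$ for all $i<j$. For small $h$, the function $\chi v_h=v+\chi(v_h-v)$ vanishes q.e.\ on $K_{i,h}$ for all $i\le j$. By \eqref{eq:cutoff}, it still satisfies \eqref{eq:recovery}.

Next, let $\zeta_h\coloneqq\max_{i>j}\zeta_{i,h}$, with $\zeta_h=0$ for $j=N$. Since $W^{s_i}$ is compactly embedded in $W^{s_j}$ for $i>j$, we have $\zeta_h\to0$ strongly in $W^{s_j}$. Put $b_h\coloneqq\|v\|_{L^\infty(\Omega)}(1-\zeta_h)$. Then $T_{b_h}(\chi v_h)$ vanishes q.e.\ on $K_h$ and converges to $v$ in $L^2(\Omega)$. It satisfies \eqref{eq:recovery} because $[b_h]_\Omega\to0$. With \eqref{eq:almostMin} and \eqref{eq:Vi} we conclude that
\[
\limsup_{h\to0}E^{s_j}_{\infty_{K_h}}(f)\le E^{s_j}_{\nu_j}(f)+2\epsilon .
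\]
As $\epsilon$ was arbitrary, Lemma \ref{lm:finitelyMany} yields (i).
\end{proof}

In the situation of (i), we say that there is a \emph{strange term} at order $s$ if $G^s_{\nu_s}$ takes a value in $(0,\infty)$.

\begin{corollary}
Let $d\ge2$ and $S\subseteq(0,1]$. There is a sequence of holes that $\gamma_s$-converges for all $s\in(0,1]$ and has a strange term exactly for $s\in S$ if and only if $S$ is at most countable.
\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{tm:holes}(iii). For $S=\{s_1,s_2,\dots\}$ choose disjoint balls $B_j\subset\Omega$. Put $\sigma\coloneqq2s_j$ on $B_j$ and $\sigma\coloneqq\infty$ elsewhere. The capacitary measures corresponding to $\infty_{\{\sigma<2s\}}+1_{\{\sigma=2s\}}\dd x$ satisfy Theorem \ref{tm:classHoles}(ii), and they have a strange term exactly for $s\in S$.
\end{proof}

\section{Applications to minimization problems}\label{sec:appl}
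Mosco convergence is not affected by the choice of the norm. This gives stability for a large class of problems.

\begin{theorem}\label{tm:stability}
Let $(\mu_k)\subset\M$ be regular and let $(s,q)$ be non-critical. Let $\|\cdot\|_*$ be an equivalent, uniformly convex norm on $W$. Let $\Phi\colon W\to\R$ be weakly lower semicontinuous and bounded from below by a continuous affine function. Assume that $\Phi(u_k)\to\Phi(u)$ whenever $u_k\to u$ in $W$ and $|u_k|\le|u|$. Put $J\coloneqq\|\cdot\|_*^q+\Phi$. Then every sequence of minimizers $w_k$ of $J+G_{\mu_k}$ has a subsequence that converges strongly in $W$ to a minimizer of $J+G_{\mu^{sq}}$.
\end{theorem}
\begin{proof}
Comparison with zero shows that $(w_k)$ is bounded, so $w_k\wto w$ along a subsequence. For every $u\in W$, Theorem \ref{tm:bounds} gives
\[
(J+G_{\mu^{sq}})(w)\le\liminf_k(J+G_{\mu_k})(w_k)\le\limsup_k(J+G_{\mu_k})(w_k)\le(J+G_{\mu^{sq}})(u).
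\]
Hence $w$ is a minimizer, and the choice $u=w$ shows that the values converge. Each of the three terms satisfies a liminf inequality, so $\|w_k\|_*\to\|w\|_*$. Uniform convexity implies strong convergence.
\end{proof}

For $q=2$, the theorem covers the sparse objective $F(w)+\frac\alpha2\|w\|_W^2+\beta\io|w|^p\dd x$ of \cite{AW,Lentz}, under the assumptions on $F$ made there. Any equivalent inner product and any $p\in[0,1)$ can be used. For $p=0$ this relies on the inequality $|u_k|\le|u|$ in Theorem \ref{tm:bounds}(ii).

Finally, we consider a design problem in which the order is uncertain. Its cost involves the energy norm, which is not continuous under $\gamma$-convergence. Let $q=2$, $f\in L^2(\Omega)$ and $w_d\in H_0^1(\Omega)$. For a Borel set $A$ let $w_{s,A}$ be the minimizer in $E^s_{\infty_A}(f)$.

\begin{theorem}
Let $d\ge2$ and let $P$ be a probability measure on $(0,1)$ without atoms. Then
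\[
\inf_{K}\int_0^1\|w_{s,K}-w_d\|_s^2\dd P(s)=\min_\sigma\int_0^1\|w_{s,\{\sigma<2s\}}-w_d\|_s^2\dd P(s),
\]
where $K$ ranges over the closed subsets of $\Omega$ and $\sigma$ over the Borel functions $\Omega\to[0,\infty]$.
\end{theorem}
\begin{proof}
All integrands are uniformly bounded. For closed $K$, choose a countable subset of $C_c^\infty(\Omega\setminus K)$ that is dense in the $C^1$-norm. The corresponding Galerkin approximations of $w_{s,K}$ depend continuously on $s$ and converge in $W^s$. So the integrand on the left is a Borel function.

Let $\sigma$ be given. By Theorem \ref{tm:classHoles}, there are holes $K_k$ that $\gamma_s$-converge to $\infty_{\{\sigma<2s\}}$ for all $s$. Along a regular subsequence, Theorems \ref{tm:countable} and \ref{tm:stability} give $w_{s,K_k}\to w_{s,\{\sigma<2s\}}$ strongly for all but countably many $s$, hence $P$-a.e. So the integrand on the right is measurable, and dominated convergence proves ``$\le$''.

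Conversely, take a regular minimizing sequence for the left-hand side, and let $\sigma$ be its asymptotic codimension. By Theorems \ref{tm:holes} and \ref{tm:stability} and dominated convergence, this $\sigma$ attains the infimum.
\end{proof}

\end{document}
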